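# How Far Can Post-Processing Improve Direct Bootstrap Resampling? An $n^{4/3}$ Simulation Threshold for Tight, Second-Order Accurate Confidence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage turns the outputs of direct bootstrap resampling into tight confidence bounds under input uncertainty, using any simulation budget of larger order than the data size $n$. We ask what budget is needed if the outputs may be post-processed in any way and the one-sided coverage error must be $o(n^{-1/2})$. We allow every translation-equivariant rule that uses the resampling counts and outputs of a nonadaptive, single-level bootstrap. Our models are nondegenerate and have output moments that are polynomial functionals of the input distribution, with all moments finite. They include finite-horizon simulations with finite moments. We prove that a tight rule with this accuracy throughout the class exists if and only if the budget is of larger order than $n^{4/3}$. If the performance measure can be evaluated exactly, such a rule exists if and only if the number of resamples is of larger order than $n^{1/3}$. The obstacle is the skewness of the influence function, which determines the acceleration constant of the BCa method. A cubic statistic of the resampling counts corrects for it without estimating it consistently.

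**Keywords:** bootstrap resampling • input uncertainty • shrinkage • coverage error • lower bounds

## 1. Introduction

A simulation driven by an empirical distribution inherits the sampling error of the data. Direct bootstrap resampling measures this input uncertainty (IU) by drawing $B$ resamples of the $n$ observations and simulating $R$ times at each. Unless $R$ is much larger than $n$, simulation error widens the resulting confidence interval (CI). Song, Lam, and Barton (2024) remove the excess by shrinking the outputs. With $R$ proportional to $n$ and $B\to\infty$ arbitrarily slowly, their CIs attain the ideal width and the nominal limiting coverage.

Shrinkage needs no new experiment. It is one way of post-processing runs that have already been made, and its guarantee is of first order. This raises a question about the experiment itself: *how many runs must it contain before some post-processing can also remove the $n^{-1/2}$ term in the error of each tail?* That term reflects bias and skewness, which are a main reason to prefer the bootstrap to a normal approximation.

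We determine the answer for the class of rules and models described in the abstract, and make three contributions.

First, we prove that a tight rule with coverage error $o(n^{-1/2})$ requires
$$\frac{BR}{R+n}\gg n^{1/3},$$
where $a_n\gg b_n$ means $a_n/b_n\to\infty$. Up to constants, the left side is $B(1-c)^2$, with $c$ the shrinkage factor. The bound covers all shrinkage, deconvolution, and count-regression rules, and it forces $BR\gg n^{4/3}$.

Second, we construct such a rule whenever $B\gg n^{1/3}$ and $R$ is at least proportional to $n$. It needs no derivatives, jackknife, second resampling level, or Cramér condition.

Third, for exact evaluations we show that giving up tightness does not help. With $o(n^{1/3})$ resamples, no affine-equivariant rule of width $O_p(n^{-1/2})$ attains this accuracy throughout the class.

We close this section with the nearest earlier work. The BCa method (Efron 1987, Hall 1992) has one-sided error $O(n^{-1})$ and usually obtains its acceleration constant from $n$ jackknife evaluations. Davison and Hinkley (1997) and Efron and Narasimhan (2020) describe replacing the jackknife by a regression on the resampling counts. An ordinary regression of this kind has about $n$ unknown coefficients. Our rule uses the same information with slightly more than $n^{1/3}$ resamples, for the weaker target $o(n^{-1/2})$.

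Hall (1986) shows that a bounded number of resamples preserves the accuracy of the bootstrap-$t$ when a standard error formula is available. Without such a formula, the cheap bootstrap (Lam 2022) has one-sided error $O(n^{-1/2})$. He, Lam, and Yan (2026) reduce it to $O(n^{-1})$ by adding a thin second level of resampling. Our third result shows that a few single-level resamples cannot do the same. Lam and Qian (2022) identify the first-order budget $BR\gg n$ for the variance bootstrap and circumvent it by subsampling. We know of no earlier second-order lower bound over all post-processing rules.

Several tools are borrowed. Estimating a functional of regression coefficients from products over distinct observations, when the coefficients themselves cannot be learned, appears in Dicker (2014) and Kong and Valiant (2018). Artificial Gaussian smoothing is used for incomplete U-statistics by Shao, Xia, and Zhang (2023). Our correction for a noisy standard error follows Welch (1947), and the smooth-function expansions are of the type in Barbour (1986).

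Section 2 formulates the problem, Section 3 gives the new rule, and Section 4 states the theorems. Section 5 discusses their scope and Section 6 concludes. The proofs are in the appendices.

## 2. Formulation

Let $X_1,\dots,X_n$ be i.i.d. from $F^c$, with empirical distribution $\hat F_0$. A replication at input distribution $F$ returns $Y(F)$, with mean $\psi(F)$ and variance $\sigma^2(F)$. Write $\sigma^2=\sigma^2(F^c)$. Let $L$ be the influence function of $\psi$ at $F^c$, and put $\sigma_I^2=\mathrm EL(X)^2$. Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density.

**Assumption 1 (Regular Model).** *We have $\sigma_I>0$. For each $k\ge1$, $\mathrm E[Y(F)^k]=\int h_k\,dF^{\otimes t_k}$ for a kernel $h_k$ of some finite order $t_k$. The variable $h_k(X_{i_1},\dots,X_{i_{t_k}})$ has finite moments of all orders for every choice of indices, including repeated ones.*

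The polynomial form holds for any simulation that uses a bounded number of input variates. An example is the mean time in system of the first 20 jobs in a queue. Discrete inputs and heteroscedastic simulation errors are allowed.

### 2.1. Direct Rules

The direct experiment draws $B$ independent resamples $\hat F_1,\dots,\hat F_B$ of size $n$. Let $w_{bi}+1$ be the number of times $X_i$ occurs in resample $b$, and let $w_b=(w_{bi})_{i\le n}$. We run $R$ independent replications at each $\hat F_b$ and $R_0$ at $\hat F_0$. The sequences $B,R,R_0$ are deterministic, and the budget is $N=BR+R_0$. We write $R=\infty$ when $\psi(\hat F_0),\dots,\psi(\hat F_B)$ are observed exactly.

A **direct rule** is an upper confidence bound $U$ that is a measurable function of the counts, the outputs, and independent random numbers. We require that adding a constant to all outputs adds that constant to $U$. The basic, percentile, normal, and four shrinkage intervals of Song et al. (2024) all give direct rules. Define
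$$V=\sqrt n\,\{U-\psi(\hat F_0)\}/\sigma_I .$$
We call $U$ **tight** if $V\to z$ in probability, and **second-order accurate** if
$$P\{\psi(F^c)\le U\}=1-\alpha+o(n^{-1/2}).$$
Lower confidence bounds are obtained by negating the outputs.

### 2.2. The Missing Coefficient

Let $Q$ be the doubly centered second derivative kernel of $\psi$, so that the quadratic term of $\psi(F)$ is $\frac12\int Q\,d(F-F^c)^{\otimes2}$. For independent $X,X'$ from $F^c$, put
$$\beta=\frac{\mathrm EQ(X,X)}{2\sigma_I},\qquad \gamma=\frac{\mathrm EL(X)^3}{\sigma_I^3},\qquad \kappa=\gamma+\frac{3\,\mathrm E[L(X)L(X')Q(X,X')]}{\sigma_I^3}.$$
In the classical expansion of the studentized estimator, a critical value $x$ undercovers by about $\phi(x)d(x)/\sqrt n$, where
$$d(x)=\kappa(x^2+1)/6+\gamma x^2/6-\beta. \tag{1}$$
The coefficients $\beta$ and $\kappa$ are the scaled bias and skewness of the ideal bootstrap distribution. They can be read from the first three moments of the outputs. The coefficient $\gamma$ cannot, and it is the source of the threshold.

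## 3. A Direct Rule with a Cubic Correction

Take $B=5m$ and $R_0=6mR$, with $R\ge3$, and divide the resamples into five groups of size $m$. Write $\mathrm{avg}_j$ for an average over group $j$. Pair every replication at $\hat F_b$ with its own replication at $\hat F_0$, and let $y_{br}$ be $\sqrt n$ times their difference.

For $k=1,2,3$, let $D_b^{[k]}$ be the average of $y_{br_1}\cdots y_{br_k}$ over distinct $r_1,\dots,r_k$, and write $D_b=D_b^{[1]}$. Given the resample, $D_b^{[k]}$ is unbiased for $\vartheta_b^k$, where $\vartheta_b=\sqrt n\{\psi(\hat F_b)-\psi(\hat F_0)\}$. The case $k=2$ is the variance correction on which shrinkage rests. If $R=\infty$, set $D_b^{[k]}=\vartheta_b^k$.

Choose a small $\delta>0$. With $\zeta$ standard normal, define
$$x_t=z\sqrt{1+\delta^2}+\delta t,\qquad g=\mathrm E[\tanh(\zeta)\Phi(x_\zeta)],\qquad W(x;\nu)=\frac{(\nu-1)x+\nu^2(x+x^3)}4 .$$
Then $\mathrm E\Phi(x_\zeta)=1-\alpha$, and $g/\delta$ has a positive limit as $\delta\to0$.

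**Algorithm 1 (Cubic Correction Bound)**

1. **[Point estimate and standard error]** Let $\bar Y_0$ be the mean of the $mR$ unpaired outputs at $\hat F_0$, or $\psi(\hat F_0)$ if $R=\infty$. Set $S^2=|\mathrm{avg}_1D^{[2]}|$.
2. **[Pilot]** Set $\tilde\sigma^2=|\mathrm{avg}_2D^{[2]}|$, $\tilde\tau^2=\mathrm{avg}_2D^2$, and $\tilde\nu=\tilde\tau^2/\tilde\sigma^2$.
3. **[Bias and skewness]** Set $\tilde\beta=\sqrt n\,\mathrm{avg}_3D/\tilde\sigma$ and $\tilde\kappa=\sqrt n\,\mathrm{avg}_3D^{[3]}/\tilde\sigma^3-3\tilde\beta$.
4. **[Cubic statistic]** For $j=3,4,5$, let $\mathbf u^{(j)}=\sqrt m\,\mathrm{avg}_j(wD)\in\mathbb R^n$. Set
$$\Xi=\frac1{\sqrt n}\sum_{i=1}^n\mathbf u^{(3)}_i\mathbf u^{(4)}_i\mathbf u^{(5)}_i,\qquad \tilde\gamma=\sqrt e\,\tilde\nu^{3/2}\frac n{m^{3/2}}\sin\frac{\Xi}{\tilde\tau^3}.$$
5. **[Coverage deficit]** Let $\tilde d$ be (1) with these estimates substituted. Set
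$$\tilde{\mathcal D}=\phi(z)\tilde d(z)/\sqrt n+\mathrm E_\zeta[\phi(x_\zeta)W(x_\zeta;\tilde\nu)]/m .$$
Let $A$ be $\tilde{\mathcal D}/g$ truncated to $[-1,1]$, with $A=0$ if $\tilde\sigma\tilde\tau=0$.
6. **[Bound]** Draw a standard normal variable and retain its sign with probability $(1+A\tanh t)/2$, where $t$ is its value. Otherwise reverse the sign. The result $\xi$ has density $\phi(\xi)(1+A\tanh\xi)$. Return $U=\bar Y_0+x_\xi S/\sqrt n$.

The estimate $\tilde\gamma$ has the right mean, but it fluctuates on the scale $n/m^{3/2}$. Adding it to the critical value would create a new coverage error through its variance. Step 6 avoids this by making the coverage *linear* in $A$. We then need only that $\tilde\gamma/\sqrt n$ be small enough to escape truncation, which is the condition $m\gg n^{1/3}$.

## 4. Theory for the Simulation Threshold

Our lower bounds use three families of regular models, indexed by $s\in[1,2]$. The input has three independent coordinates with mean zero and variance one. Let $\bar x_j(F)$ be the mean of coordinate $j$ under $F$, and set
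$$\psi(F)=\sqrt s\,\bar x_1(F)+\bar x_2(F)+q\{\bar x_2(F)^2-\bar x_3(F)^2\},\qquad Y(F)\sim N(\psi(F),1).$$

- In $\mathsf G(s)$, all coordinates are normal and $q=0$.
- In $\mathsf P(s)$, the second coordinate is changed to a centered Poisson(1) variable, and $q=0$.
- In $\mathsf Q(s)$, all coordinates are normal and $q=-1/6$.

We call these the *test models*. In each, $\sigma_I^2=1+s$. Averaged over $\mathsf P$ and $\mathsf Q$, the coefficients $\beta$ and $\kappa$ agree with those of $\mathsf G$, but $\gamma$ does not. Define
$$K=\frac{BR}{R+n},\qquad \rho^2=\frac{\sigma_I^2}{\sigma_I^2+n\sigma^2/R},$$
with $K=B$ and $\rho=1$ when $R=\infty$. The quantity $\rho$ is the first-order value of $1-c$ in Song et al. (2024). In the test models, $K\le B\rho^2\le3K$.

**Theorem 1 (Necessary Number of Effective Resamples).** *Suppose a direct rule is tight and second-order accurate in every test model. Then $K/n^{1/3}\to\infty$. If also $K\le n^{1/2-\eta}$ for some $\eta>0$, then*
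$$\liminf_{n\to\infty}\ \sup_{s\in[1,2]}\ \frac{(B\rho^2)^3}{n}\,\mathrm E_{\mathsf G(s)}\{\Phi(V)-\Phi(z)\}^2\ \ge\ \frac{z^4\phi(z)^2}6. \tag{2}$$

No uniformity in $s$ is assumed. Inequality (2) says that second-order accuracy forces Monte Carlo fluctuations of order $\{n/(B\rho^2)^3\}^{1/2}$ into the endpoint.

**Theorem 2 (Wider Bounds Do Not Help).** *Let $R=\infty$ and $B=o(n^{1/3})$. Suppose a direct rule is also scale equivariant and has $V=O_p(1)$ in $\mathsf G(1)$. Then it fails to be second-order accurate in at least one of $\mathsf G(1),\mathsf P(1),\mathsf Q(1)$.*

**Theorem 3 (Attainment).** *Suppose Assumption 1 holds, $\liminf R/n>0$ (allowing $R=\infty$), and $n^{1/3}\ll m\le n^{1/2}$. Choose $\delta\to0$ with $\delta\ge n^{-1/30}$ and $\delta^2m^3/n\to\infty$. Then Algorithm 1 is tight and second-order accurate, and $\mathrm E\{\Phi(V)-\Phi(z)\}^2=O(\delta^2)$.*

One valid choice is $\delta=\max\{(n/m^3)^{1/4},n^{-1/30}\}$. When $m\le n^{16/45}$, other valid choices match the order in (2) up to an arbitrarily slowly diverging factor.

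**Corollary 1 (Exact Thresholds).** *Given a budget sequence $N$, some design within that budget admits a direct rule that is tight and second-order accurate in every regular model if and only if $N/n^{4/3}\to\infty$. With exact evaluations, such a rule exists if and only if $B/n^{1/3}\to\infty$.*

*Proof.* Necessity follows from Theorem 1, because $K\le\min(B,N/n)$. For sufficiency, apply Theorem 3 with $R=n$ and $m=\lfloor\min\{N/(11n),\sqrt n\}\rfloor$. With exact evaluations, take $m=\lfloor\min\{B/5,\sqrt n\}\rfloor$. ∎

## 5. Scope and Implementation Issues

**Rules that inspect the data.** The threshold persists for rules that also use the data values, if they must work however the inputs are coded. Let $\pi:[0,1]\to\mathbb R^3$ carry the uniform law to the input law of a test model. Consider the model that has uniform inputs and applies $\pi$ before running the test simulator. Suppose a rule is tight and second-order accurate uniformly in $\pi$, for each test model.

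Fix one such map $\pi_0$ and take $\pi(x)=\pi_0(n^4x+\upsilon_{\lfloor n^4x\rfloor}\bmod1)$, with independent uniform $\upsilon_j$. Outside an event of probability $n^{-2}$, the data lie in distinct cells. The $\pi(X_i)$ are then i.i.d. and independent of the data. Supplying the rule with artificial uniform data therefore gives a direct rule with both properties, so $K/n^{1/3}\to\infty$ by Theorem 1.

**What the lower bounds exclude.** They concern full-size, single-level resamples and a black-box simulator. They do not cover subsampling, nested resampling, adaptive allocation, or access to the variates drawn inside a run. They also concern each tail separately. In the total coverage of a two-sided CI, the $n^{-1/2}$ terms can cancel.

**The algorithm.** Algorithm 1 is designed to reach the threshold, and its randomization vanishes slowly. We make no claim about its finite-sample performance. We do not show that it has error $O(n^{-1})$ or that the constant in (2) is attained.

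## 6. Conclusion

Shrinkage obtains first-order validity from any direct budget $N\gg n$. For regular models, a tight direct rule can remove the next term in each tail exactly when $N\gg n^{4/3}$. The shrinkage factor also measures the available information, since the lower bound depends on the design through $B(1-c)^2$. The budgets needed for higher orders of accuracy remain open.

## Appendix A. Moment Bounds

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_j$ for the $\ell_j$ norm, and $\|\cdot\|_p$ for the $L^p$ norm, with $p\ge2$. We use three standard facts.

**(M1)** Let $f$ be a function of independent variables, and let $f^{(j)}$ result from redrawing the $j$th. By the inequalities of Burkholder and Minkowski,
$$\|f-\mathrm Ef\|_p\le C_p\Big(\sum_j\|f-f^{(j)}\|_p^2\Big)^{1/2}.$$

**(M2)** For $a\in\mathbb R^n$, $\langle w_b,a\rangle$ is a sum of $n$ i.i.d. centered variables. Its variance is $|a|^2-n^{-1}(\sum_ia_i)^2$, and Rosenthal's inequality gives $\|\langle w_b,a\rangle\|_p\le C_p|a|$. By Hölder's inequality, the joint cumulant of $\langle w_b,a^1\rangle,\dots,\langle w_b,a^j\rangle$ is at most $C_j\prod_l|a^l|_j$ in absolute value.

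**(M3)** Let $F_n$ be the empirical law of $n$ draws from $F$. For even $p$,
$$\Big\|\int h\,d(F_n-F)^{\otimes j}\Big\|_p\le Cn^{-j/2}.$$
Here $C$ depends only on $j$, $p$, and the $L^p$ norms of $h$ with all patterns of repeated arguments. To see this, center $h$ in each argument and expand the $p$th power. Terms in which some index occurs exactly once have mean zero, and $O(n^{jp/2})$ terms remain.

## Appendix B. Proofs of Theorems 1 and 2

Assume $K\le k:=n^{1/2-\eta}$, with $0<\eta<1/2$. Put $\lambda=1+n/R$, so that $K=B/\lambda$. Define
$$\Gamma_{bc}=\langle w_b,w_c\rangle/n,\qquad \mathcal E=\{|\Gamma-I|\le\lambda n^{-\eta/2}\},\qquad J(s)=\sigma_I^{-1}\mathrm E_{\mathsf G(s)}[\phi(V);\mathcal E].$$
Let $C_{\mathsf G},C_{\mathsf P},C_{\mathsf Q}$ be the coverage probabilities of a direct rule in the three test models.

**Proposition 1 (Three-Model Inequality).** *We have $P(\mathcal E^c)=O(1/n)$, and $J$ is smooth. Uniformly in $s$ and in the rule,*
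$$\begin{aligned}&\Big|6\sqrt n\,(C_{\mathsf P}+C_{\mathsf Q}-2C_{\mathsf G})-2J'(s)+\sigma_I^{-3}\mathrm E[(V^2-1)\phi(V)]\Big|\\&\qquad\le(1+o(1))\,\sigma_I^{-3}\sqrt{6(B\rho^2)^3/n}\;\|\Phi(V)-\Phi(z)\|_2+o(1),\end{aligned}$$
*where expectations are taken in $\mathsf G(s)$.*

*Proof.* **Step 1: the counts.** Let $e_0,\dots,e_B$ be the standard basis of $\mathbb R^{1+B}$. Put $w_{\cdot i}=\sum_bw_{bi}e_b$ and $a_i=n^{-1/2}(e_0+w_{\cdot i})$. Since $\sum_iw_{\cdot i}=0$, we have $\sum_ia_i^{\otimes2}=\Gamma_+:=\mathrm{diag}(1,\Gamma)$. Define
$$\Theta=\frac1n\sum_iw_{\cdot i}^{\otimes3},\qquad \Theta'=\sum_be_b\otimes\Gamma e_b\otimes\Gamma e_b .$$

Redrawing one observation in one resample changes an entry of $\Gamma$ or $\Theta$ by $n^{-1}$ times a polynomial in the counts at two cells. These counts have bounded moments. The means of the entries are within $O(1/n)$ of the indicators below. Thus (M1) gives
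$$\|\Gamma_{bc}-1_{b=c}\|_p+\|\Theta_{bcd}-1_{b=c=d}\|_p\le C_pn^{-1/2}. \tag{3}$$
It follows that $|\Gamma-I|$ has $L^p$ norm $O(\lambda n^{-\eta})$, so $P(\mathcal E^c)=O(1/n)$.

For distinct $b,c,d$, we have $\mathrm E\Theta_{bcd}^2=n^{-2}\sum_{i,j}(\mathrm Ew_{1i}w_{1j})^3\le1/n$ and $\|\Theta'_{bcd}\|_2\le C/n$. Applying (3) to the remaining $O(B^2)$ triples gives
$$(\mathrm E|\Theta-\Theta'|^2)^{1/2}\le\sqrt{B^3/n}+C(B/\sqrt n+B^{3/2}/n)=\sqrt{B^3/n}+o(\lambda^{3/2}). \tag{4}$$

Let $|\cdot|_\lambda$ be the norm after multiplying coordinates $1,\dots,B$ by $\lambda^{-1/2}$. Set $\mathcal T_j=\sum_ia_i^{\otimes j}$. The variable $n\langle a_i,a_l\rangle_\lambda=1+\lambda^{-1}\sum_bw_{bi}w_{bl}$ has $L^p$ norm $O(k)$ if $i=l$ and $O(\sqrt k)$ otherwise. Hence, for $j=4,5$,
$$\mathrm E|\mathcal T_j|_\lambda^2\le C(n^{1-j}k^j+n^{2-j}k^{j/2})=o(1/n).$$
Also $\|\sum_i|a_i|_\lambda^6\|_2=O(k^3/n^2)=o(n^{-1/2})$. Up to symmetrization,
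$$\sqrt n\,\mathcal T_3=e_0^{\otimes3}+3e_0\otimes\Gamma+\Theta,$$
so (3) gives $n\mathrm E|\mathcal T_3|_\lambda^2=O(k+k^3/n)$. Writing $r=|\mathcal T_4|_\lambda+|\mathcal T_5|_\lambda+\sum_i|a_i|_\lambda^6$, we conclude that
$$\mathrm E[r+r^2+|\mathcal T_3|_\lambda^2]=o(n^{-1/2}). \tag{5}$$

**Step 2: Gaussian smoothing.** Condition on counts in $\mathcal E$. Let $Z^{(j)}=\sum_ia_iX_i^{(j)}$, where $X_i^{(j)}$ is coordinate $j$ of $X_i$. Define $v_0(x)=x_0^2$ and $v_b(x)=x_b^2+2x_0x_b$.

Let $\mathcal Y_0=\sqrt n\,\psi(\hat F_0)$. For $b\ge1$, let $\mathcal Y_b$ be $\sqrt n$ times the difference between the sample mean at $\hat F_b$ and $\psi(\hat F_0)$. Then
$$\mathcal Y=\sqrt s\,Z^{(1)}+\sqrt{n/R}\,(0,\zeta_1,\dots,\zeta_B)+Z^{(2)}+\frac q{\sqrt n}\{v(Z^{(2)})-v(Z^{(3)})\}, \tag{6}$$
with independent standard normal $\zeta_b$.

By translation equivariance, $\sqrt n\{U-\psi(\hat F_0)\}$ is a function $u$ of the counts, $\mathcal Y_1,\dots,\mathcal Y_B$, and auxiliary variables. These auxiliary variables are the within-resample residuals, the simulation errors at $\hat F_0$, and the rule's random numbers. They are independent of $\mathcal Y$ and have the same law in all test models. Since $\psi(F^c)=0$, the conditional coverage is $\mathrm Ef(\mathcal Y)$, where $f(y)=P\{y_0+u(y_1,\dots,y_B)\ge0\}$.

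Let $\bar f$ be $f$ smoothed by the first two terms of (6). In the rescaled coordinates, their covariance is at least $I/2$ for large $n$. Thus $\bar f=f_1*\varphi*\varphi$, where $0\le f_1\le1$ and $\varphi$ is the $N(0,I/4)$ density in those coordinates.

We use the following consequence of Hermite orthogonality. Let $p$ be a Gaussian density with covariance at least $\sigma_*^2I$, and let $\mathcal B$ be a tensor of order $j\ge1$. Under $p$, the variable $\langle\nabla^jp,\mathcal B\rangle/p$ has mean zero, and
$$\|\langle\nabla^jp,\mathcal B\rangle/p\|_{L^2(p)}\le\sqrt{j!}\,\sigma_*^{-j}|\mathcal B|. \tag{7}$$
This bound does not depend on the dimension.

Put $\Psi(x)=\mathrm E\bar f(x+Z)$, with $Z\sim N(0,\Gamma_+)$. The conditional coverage in $\mathsf G(s)$ is $\Psi(0)$.

**Step 3: the quadratic model.** By (7), the Hessian of $\bar f$ has bounded operator norm in the rescaled coordinates. Taylor's formula shows that the conditional coverage in $\mathsf Q(s)$ is
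$$\Psi(0)+qn^{-1/2}\,\mathrm E\langle\nabla\bar f(Z),v(Z)-\mathrm Ev(Z)\rangle+O(n^{-1}\mathrm E|v(Z)|_\lambda^2).$$
Averaged over the counts, the remainder is $O(k/n)=o(n^{-1/2})$. Two Gaussian integrations by parts turn the middle term into
$$-\frac1{6\sqrt n}\langle\nabla^3\Psi(0),\,e_0^{\otimes3}+2e_0\otimes\Gamma+\Theta'\rangle. \tag{8}$$

**Step 4: the Poisson model.** Take independent unit-rate Poisson processes $P_i$, and set
$$\Pi_t=\sum_ia_i\{P_i(t)-t\}+\sqrt{1-t}\,Z .$$
Then $\frac d{dt}\mathrm E\bar f(\Pi_t)=\mathrm E\mathcal A\bar f(\Pi_t)$, where
$$\mathcal Ah(x)=\sum_i\Big\{h(x+a_i)-h(x)-\langle\nabla h(x),a_i\rangle-\tfrac12\langle\nabla^2h(x),a_i^{\otimes2}\rangle\Big\}.$$
Taylor's formula through order five and (7) give
$$\|\mathcal A\varphi-\tfrac16\langle\nabla^3\varphi,\mathcal T_3\rangle\|_{L^1}\le Cr,\qquad \|\mathcal A\varphi\|_{L^1}\le C(r+|\mathcal T_3|_\lambda).$$
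Since $\mathcal A$ commutes with convolution, $\sup|\mathcal A^2\bar f|\le\|\mathcal A\varphi\|_{L^1}^2$. Expanding $\mathrm E\bar f(\Pi_t)$ at $t=0$ shows that the conditional coverage in $\mathsf P(s)$ is
$$\Psi(0)+\tfrac16\langle\nabla^3\Psi(0),\mathcal T_3\rangle+O(r+r^2+|\mathcal T_3|_\lambda^2). \tag{9}$$

**Step 5: comparison.** Combining (5), (8), and (9) gives
$$6\sqrt n\,(C_{\mathsf P}+C_{\mathsf Q}-2C_{\mathsf G})=\mathrm E[\langle\nabla^3\Psi(0),\,e_0\otimes\Gamma+\Theta-\Theta'\rangle;\mathcal E]+o(1). \tag{10}$$
In $\mathsf G(s)$, $\mathcal Y_0\sim N(0,\sigma_I^2)$ is independent of $V$. Therefore, conditionally on the counts,
$$\partial_0\Psi(0)=\sigma_I^{-1}\mathrm E\phi(V),\qquad \partial_0^3\Psi(0)=\sigma_I^{-3}\mathrm E[(V^2-1)\phi(V)].$$
The function $\Psi$ is smooth in $s$ and satisfies $2\partial_s\Psi=\langle\nabla^2\Psi,\Gamma_+\rangle$. There are finitely many count configurations, so $J$ is smooth. The term $e_0\otimes\Gamma$ thus contributes
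$$2J'(s)-\sigma_I^{-3}\mathrm E[(V^2-1)\phi(V)]+o(1)$$
to (10).

The tensor $\Theta-\Theta'$ involves only coordinates $1,\dots,B$. On $\mathcal E$, their covariance $\sigma_I^2\Gamma+(n/R)I$ is at least $(1-o(1))\sigma_I^2\rho^{-2}I$. Integrating out $\mathcal Y_0$ replaces the coverage indicator by $\Phi(V)$, and the mean-zero property in (7) lets us subtract $\Phi(z)$. The Cauchy–Schwarz inequality, (7), and (4) now give the stated bound. ∎

**Proof of Theorem 1.** Assume first that $K\le n^{1/2-\eta}$. Each coverage probability is continuous in $s$, because the conditional law of $\sqrt sZ^{(1)}$ is continuous in total variation. Consider the sets of $s$ on which all three coverage errors are at most $n^{-1/2}$ for every $n\ge n_0$. These sets are closed, and their union over $n_0$ is $[1,2]$. By Baire's theorem, one of them contains an interval.

Let $\varpi$ be a smooth probability density supported inside that interval, and integrate Proposition 1 against it. The coverage term tends to zero by dominated convergence. Tightness gives $J(s)\to\phi(z)/\sigma_I$ boundedly, so
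$$-2\int\varpi J'=2\int\varpi'J\longrightarrow\phi(z)\int\varpi\,\sigma_I^{-3}.$$
Also $\mathrm E[(V^2-1)\phi(V)]\to(z^2-1)\phi(z)$ boundedly. Hence
$$z^2\phi(z)\int\varpi\,\sigma_I^{-3}\le(1+o(1))\int\varpi\,\sigma_I^{-3}\sqrt{6(B\rho^2)^3/n}\,\|\Phi(V)-\Phi(z)\|_2+o(1). \tag{11}$$
This proves (2).

If $K/n^{1/3}$ were bounded along a subsequence, (11) would hold along that subsequence. Its right side would tend to zero by tightness and dominated convergence, a contradiction. ∎

**Proof of Theorem 2.** With exact evaluations and scale equivariance, the joint law of $V$ and the counts in $\mathsf G(s)$ does not depend on $s$. Thus $2J'(s)=-\sigma_I^{-3}\mathrm E[\phi(V);\mathcal E]$.

If the rule were second-order accurate in all three models, Proposition 1 would give $\mathrm E[V^2\phi(V)]\to0$. Since $V=O_p(1)$, this forces $V\to0$ in probability. But then $C_{\mathsf G}=\mathrm E\Phi(V)\to1/2\ne1-\alpha$. ∎

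## Appendix C. Proof of Theorem 3

Let $\ell_i$ and $\hat Q_{ij}$ be the empirical versions of $L(X_i)$ and $Q(X_i,X_j)$. Put $l=\ell/\sqrt n$ and
$$\hat\sigma^2=|l|^2,\qquad \tau^2=\hat\sigma^2+2n\sigma^2(\hat F_0)/R,\qquad \nu=1+2n\sigma^2/(R\sigma_I^2).$$
The deterministic sequence $\nu$ is bounded.

The proof uses finitely many polynomial functionals of $\hat F_0$. They include $\hat\sigma^2$, $n^{-1}\sum\ell_i^3$, $n^{-1}\sum\hat Q_{ii}$, $n^{-2}\sum\ell_i\ell_j\hat Q_{ij}$, and the even moments of kernels needed in (M3). Let $\Omega_n$ be the event that each is within $n^{-2/5}$ of its value at $F^c$. By (M3) and Markov's inequality, $P(\Omega_n^c)=O(1/n)$.

We write $\mathrm E_*$ for expectation given the data. The notation $\mathcal O(a)$ denotes a variable whose conditional $L^p$ norm is $O(a)$ for a fixed, sufficiently large $p$. All conditional bounds are uniform on $\Omega_n$. There, $|l|_3=O(n^{-1/6})$, $|l|_4=O(n^{-1/4})$, and $\tau^2/\hat\sigma^2=\nu+O(n^{-2/5})$. We drop the subscript $b$ when one resample is involved.

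**Lemma 1 (One Resample).** *We have $D^{[k]}=\mathcal O(1)$ for $k\le3$, and*
$$\mathrm E_*D=\frac{\sigma_I\beta+o(1)}{\sqrt n},\qquad \mathrm E_*D^{[2]}=\hat\sigma^2+O(1/n),\qquad \mathrm E_*D^{[3]}=\frac{\sigma_I^3(\kappa+3\beta)+o(1)}{\sqrt n}.$$
*Let $D^\circ=\langle w,l\rangle+(\tau^2-\hat\sigma^2)^{1/2}\zeta$, with $\zeta$ independent of $w$. For $j\le4$ and any function $f$ of $w$,*
$$\mathrm E_*[fD^j]=\mathrm E_*[f(D^\circ)^j]+O(\|f\|_2\,n^{-1/2}). \tag{12}$$
*In particular, $\mathrm E_*D^2=\tau^2+O(n^{-1/2})$. Moreover, $\mathrm{Var}_*D^{[2]}=2\tau^4+O(n^{-1/2})$.*

*Proof.* By (M3), applied with $F=\hat F_0$,
$$\vartheta=\Lambda_1+n^{-1/2}\Lambda_2+\mathcal O(1/n),\qquad \Lambda_1=\langle w,l\rangle,\qquad \Lambda_2=\frac1{2n}\sum_{i,j}w_iw_j\hat Q_{ij}=\mathcal O(1).$$
Expanding over the $n$ independent draws gives
$$\mathrm E_*\Lambda_2=\frac1{2n}\sum_i\hat Q_{ii},\qquad \mathrm E_*\Lambda_1\Lambda_2=O(n^{-1/2}),\qquad \mathrm E_*\Lambda_1^3=\sum_il_i^3,$$
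$$\mathrm E_*\Lambda_1^2\Lambda_2=\hat\sigma^2\mathrm E_*\Lambda_2+n^{-2}\sum_{i,j}\ell_i\ell_j\hat Q_{ij}+O(1/n).$$
Since $\mathrm E_*[D^{[k]}\mid w]=\vartheta^k$, the three formulas for the means follow.

Next, $D^{[k]}$ is a linear combination of terms $\vartheta^{k-j}$ times a degenerate U-statistic of order $j$ in the $y_r-\vartheta$. That U-statistic is $\mathcal O((n/R)^{j/2})$, so $D^{[k]}=\mathcal O(1)$.

Given $w$, the variable $D-\vartheta$ has mean zero and variance $\tau^2-\hat\sigma^2+\mathcal O(n^{-1/2})$. Its cumulant of order $j\ge3$ is $\mathcal O(n^{j/2}R^{1-j})=\mathcal O(n^{-1/2})$. Together with $\vartheta=\Lambda_1+\mathcal O(n^{-1/2})$, this proves (12).

Finally, $D^2-D^{[2]}$ is the sample variance of the $y_r$ divided by $R$. It equals $\tau^2-\hat\sigma^2+\mathcal O(n^{-1/2})$. The variance formula follows from (12) and (M2). ∎

**Lemma 2 (Smooth Expansion).** *Let $T=\sqrt n\{\psi(\hat F_0)-\psi(F^c)\}/\hat\sigma$ and $\|H\|=\max_{0\le j\le6}\sup|H^{(j)}|$. Then*
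$$\mathrm E[H(T);\Omega_n]=\mathrm EH(\zeta)+\frac1{\sqrt n}\mathrm E\Big[\beta H'(\zeta)+\frac\kappa6H'''(\zeta)-\frac{\gamma+2\kappa}6\zeta^2H'(\zeta)\Big]+O(\|H\|/n).$$

*Proof.* Scale so that $\sigma_I=1$. The influence function of $\hat\sigma^2$ is
$$L_2(x)=L(x)^2-1+2\mathrm E[L(X')Q(x,X')],$$
and $\mathrm E[LL_2]=(\gamma+2\kappa)/3$. Put $\bar L=n^{-1/2}\sum_iL(X_i)$ and
$$h(x,y)=Q(x,y)/2-\{L(x)L_2(y)+L_2(x)L(y)\}/4 .$$
By (M3), on $\Omega_n$ we have $T=\bar L+n^{-3/2}\sum_{i,j}h(X_i,X_j)$ plus a remainder of $L^2$ norm $O(1/n)$.

Lindeberg's replacement argument, applied to $H$ and then to $H'''$, gives
$$\mathrm EH(\bar L)=\mathrm EH(\zeta)+\gamma\,\mathrm EH'''(\zeta)/(6\sqrt n)+O(\|H\|/n).$$
Now expand $H'(\bar L)$ in the summands $L(X_i)$ and $L(X_j)$, to order zero if $i=j$ and to order two otherwise. Because $h$ is centered in each argument,
$$\frac1n\sum_{i,j}\mathrm E[h(X_i,X_j)H'(\bar L)]=\mathrm Eh(X,X)\,\mathrm EH'(\zeta)+\mathrm E[h(X,X')L(X)L(X')]\,\mathrm EH'''(\zeta)+O(\|H\|/\sqrt n).$$
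The two coefficients are $\beta-(\gamma+2\kappa)/6$ and $(\kappa-\gamma)/6-(\gamma+2\kappa)/6$. The identity $\mathrm E\zeta^2H'(\zeta)=\mathrm EH'(\zeta)+\mathrm EH'''(\zeta)$ completes the proof. ∎

Put $\tilde T=\sqrt n\{\bar Y_0-\psi(F^c)\}/S$. Lemma 1 and Markov's inequality give $P(S=0)=O(1/n)$, so the definition of $\tilde T$ on that event is immaterial. For $\chi\in\{1,\tanh\}$, let $H_\chi(t)=\mathrm E[\chi(\zeta)1\{t+x_\zeta\ge0\}]$.

**Lemma 3 (Coverage Before Correction).**
$$\mathrm EH_\chi(\tilde T)=\mathrm E\Big[\chi(\zeta)\Big\{\Phi(x_\zeta)-\phi(x_\zeta)\Big(\frac{d(x_\zeta)}{\sqrt n}+\frac{W(x_\zeta;\nu)}m\Big)\Big\}\Big]+o(n^{-1/2}).$$

*Proof.* Write $H=H_\chi$. For fixed $i\ge0$ and $j\ge1$, we have $\sup_t|t^iH^{(j)}(t)|=O(\delta^{-j})$. Also $\tilde T=(T+\epsilon_0)/|1+\epsilon_1|^{1/2}$, where
$$\epsilon_0=\sqrt n\{\bar Y_0-\psi(\hat F_0)\}/\hat\sigma,\qquad \epsilon_1=\mathrm{avg}_1D^{[2]}/\hat\sigma^2-1 .$$
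Given the data, these are independent averages of $m$ i.i.d. variables with bounded moments. Their means are $0$ and $O(1/n)$. Their second moments are $(\nu-1)/(2m)$ and $2\nu^2/m$, up to $O(n^{-2/5}/m)$. Their joint moments of orders three and four are $O(m^{-2})$.

Expand $H(\tilde T)$ in $(\epsilon_0,\epsilon_1)$ through order three. The remainder is at most $C\delta^{-4}(1+|T|)^4(\epsilon_0^4+\epsilon_1^4)$. This follows from Taylor's formula when both variables are at most $1/2$ in absolute value, and from boundedness of $H$ otherwise. Hence
$$\mathrm E_*H(\tilde T)=H(T)+\tilde H(T)/m+O\big((1+|T|)^4(\delta^{-4}m^{-2}+\delta^{-2}n^{-2/5}/m)\big),$$
where
$$4\tilde H(t)=(\nu-1)H''(t)+\nu^2\{3tH'(t)+t^2H''(t)\}.$$

Apply Lemma 2 to $H$ and $\tilde H$. Since $\delta\ge n^{-1/30}$ and $m\ge n^{1/3}$, all the errors are $O(n^{-8/15})$, as is the $n^{-1/2}$ term for $\tilde H/m$.

It remains to evaluate the Gaussian expectations. The function $H$ is a mixture of step functions $1\{t\ge-x\}$. Integration by parts shows that each step contributes as follows.

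| Expectation | Contribution |
|---|---|
| $\mathrm EH(\zeta)$ | $\Phi(x)$ |
| $\mathrm EH'(\zeta)$ | $\phi(x)$ |
| $\mathrm EH''(\zeta)$ | $-x\phi(x)$ |
| $\mathrm EH'''(\zeta)$ | $(x^2-1)\phi(x)$ |
| $\mathrm E\zeta^2H'(\zeta)$ | $x^2\phi(x)$ |
| $\mathrm E[3\zeta H'(\zeta)+\zeta^2H''(\zeta)]$ | $-(x+x^3)\phi(x)$ |

Substitution gives the result. ∎

**Lemma 4 (The Cubic Statistic).** *Uniformly in $t\in[1/2,2]$,*
$$\mathrm E_*\sin(t\,\Xi/\tau^3)=te^{-t^2/2}(\sigma_I/\tau)^3(\gamma+o(1))\,m^{3/2}/n+O(n^{-1/2}).$$

*Proof.* Given the data, rescale the outputs so that $\tau=1$. Let $\mu=\mathrm E_*[wD]=\mathrm E_*[w\vartheta]$. The covariance of $w$ is at most $I$, and $\vartheta-\langle w,l\rangle=\mathcal O(n^{-1/2})$. Therefore $|\mu-l|=O(n^{-1/2})$. It follows that $|\mu|_4=O(n^{-1/4})$ and $\sum\mu_i^3=\sum l_i^3+O(1/n)$. Consequently,
$$\mathrm E_*\Xi=m^{3/2}n^{-1/2}\sum_i\mu_i^3=\sigma_I^3(\gamma+o(1))\,m^{3/2}/n. \tag{13}$$

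Write $\mathbf u=\mathbf u^{(3)}$, $\mathbf u'=\mathbf u^{(4)}$, and $\mathbf v=n^{-1/2}\mathbf u\circ\mathbf u'$, where $\circ$ is the coordinatewise product. Then $\Xi=m^{-1/2}\sum_b\langle w_b,\mathbf v\rangle D_b$, summed over group 5. We first establish three properties of $\mathbf v$.

*Size.* By (M1) and (M2), $\langle\mathbf u-\sqrt m\mu,a\rangle=\mathcal O(|a|)$ for every fixed vector $a$. Since $m\le\sqrt n$, we get $\mathbf u_i=\mathcal O(1)$ uniformly in $i$. Thus $|\mathbf v|=\mathcal O(1)$ and $|\mathbf v|_3=\mathcal O(n^{-1/6})$.

*Projections.* For fixed $a$,
$$\sqrt n\langle\mathbf v,a\rangle=\langle\mathbf u'-\sqrt m\mu,a\circ\mathbf u\rangle+\langle\mathbf u-\sqrt m\mu,\sqrt m\,a\circ\mu\rangle+m\langle\mu\circ\mu,a\rangle=\mathcal O(|a|). \tag{14}$$

*Length.* By (12) and (M2), $\mathrm E_*[w_i^2D^2]=1+O(n^{-1/2})$. Hence $\mathrm E_*\mathbf u_i^2=1+O(m\mu_i^2+n^{-1/2})$ and $\mathrm E_*|\mathbf v|^2=1+O(n^{-1/2})$. For $b$ in group 3, write $\mathbf u=\mathbf u^-+m^{-1/2}w_bD_b$. The part of $|\mathbf v|^2$ that depends on resample $b$ is
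$$\frac{2D_b\langle w_b,\mathbf u^-\circ\mathbf u'\circ\mathbf u'\rangle}{n\sqrt m}+\frac{D_b^2}{nm}\sum_iw_{bi}^2(\mathbf u'_i)^2=\mathcal O(1/m).$$
The same holds for group 4. Thus (M1) gives $|\mathbf v|^2=1+\mathcal O(m^{-1/2})$.

Now let $M_j=\mathrm E_*[(\langle w,\mathbf v\rangle D)^j\mid\mathbf v]$ for a fresh pair $(w,D)$. By (14), $M_1=\langle\mathbf v,\mu\rangle=\mathcal O(n^{-1/2})$.

Given $\mathbf v$, the pair $(\langle w,\mathbf v\rangle,D^\circ)$ has variances $1+\mathcal O(m^{-1/2})$ and $1$, and covariance $\langle\mathbf v,l\rangle=\mathcal O(n^{-1/2})$. Here we used (14) with $a=l$ and with the constant unit vector. By (M2), its cumulants of orders three to six are $\mathcal O(n^{-1/2})$. The moment–cumulant formula and (12) therefore give
$$M_2=1+\mathcal O(m^{-1/2}),\qquad M_3=\mathcal O(n^{-1/2}).$$
For $M_3$, note that every pairing of three copies of each variable contains a mixed pair. The conditional absolute moments of orders four and five are $\mathcal O(1)$.

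Write $\mathrm E_*[\exp(it\langle w,\mathbf v\rangle D/\sqrt m)\mid\mathbf v]=a+ib$. Taylor's formula and $m^{-3/2}\le n^{-1/2}$ give
$$a=1-\frac{t^2}{2m}+\mathcal O(m^{-3/2}),\qquad mb=t\sqrt m\,M_1+\mathcal O(n^{-1/2})=\mathcal O(\sqrt{m/n}).$$
Since $|a+ib|\le1$, we have $a^{m-1}=e^{-t^2/2}+\mathcal O(m^{-1/2})$ and
$$\mathrm E_*[\sin(t\Xi)\mid\mathbf v]=\mathrm{Im}(a+ib)^m=a^{m-1}mb+O(m^2b^2)=te^{-t^2/2}\sqrt m\,M_1+\mathcal O(n^{-1/2}).$$
Take expectations, and use $\sqrt m\,\mathrm E_*M_1=\mathrm E_*\Xi$ and (13). ∎

**Completion of the proof.** Define
$$\mathcal D=\phi(z)d(z)/\sqrt n+\mathrm E[\phi(x_\zeta)W(x_\zeta;\nu)]/m=O(1/m).$$
Lemma 3 gives
$$\mathrm EH_1(\tilde T)=1-\alpha-\mathcal D+o(n^{-1/2}),\qquad \mathrm EH_{\tanh}(\tilde T)=g+O(1/m). \tag{15}$$

Let $\mathcal G$ be the event that $\tilde\sigma^2/\sigma_I^2$ and $\tilde\tau^2/\tau^2$ are within $n^{-1/10}$ of one. By Lemma 1 and Markov's inequality, its complement has conditional probability $O(1/n)$.

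Condition also on a pilot in $\mathcal G$. By Lemma 1, the means of $\tilde\beta$ and $\tilde\kappa$ are $\beta+o(1)$ and $\kappa+o(1)$. By Lemma 4 with $t=(\tau/\tilde\tau)^3$, the mean of $\tilde\gamma$ is
$$\gamma+o(1)+O(\sqrt{n/m^3})=\gamma+o(1).$$
Moreover, $(\tilde\nu-\nu)1_{\mathcal G}=\mathcal O(m^{-1/2})$. The resulting error in the second term of $\tilde{\mathcal D}$ has mean $O(m^{-3/2})=o(n^{-1/2})$. Thus
$$\mathrm E_*[\tilde{\mathcal D};\mathcal G]=\mathcal D+o(n^{-1/2}).$$

We next control the truncation. On $\mathcal G$, the contributions to $\tilde{\mathcal D}$ from $\tilde\gamma$ and $W$ are deterministically $O(\sqrt{n/m^3}+1/m)=o(\delta)$. The other contributions are $\mathcal O(m^{-1/2})$. Since $g\asymp\delta$ and $\delta\sqrt m\ge n^{2/15}$, truncation occurs on $\mathcal G$ with conditional probability $O(n^{-2})$. It changes the mean by $O(1/n)$. Therefore, uniformly on $\Omega_n$,
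$$g\,\mathrm E_*A=\mathcal D+o(n^{-1/2}). \tag{16}$$

Given the data, $A$ and $\tilde T$ are independent. Also $H_{\tanh}\ge0$, because $\phi\tanh$ is odd and positive on $(0,\infty)$. The density of $\xi$, together with (15) and (16), now gives
$$\begin{aligned}P\{\psi(F^c)\le U\}&=\mathrm EH_1(\tilde T)+\mathrm E[AH_{\tanh}(\tilde T)]+O(1/n)\\&=1-\alpha-\mathcal D+\{\mathcal D+o(n^{-1/2})\}\{1+O(1/(\delta m))\}+o(n^{-1/2})\\&=1-\alpha+o(n^{-1/2}).\end{aligned}$$

Finally, $V=(\hat\sigma/\sigma_I)(\epsilon_0+x_\xi|1+\epsilon_1|^{1/2})$, and the density of $\xi$ is at most $2\phi$. Hence $V-z=\mathcal O(\delta+m^{-1/2})=\mathcal O(\delta)$ on $\Omega_n$. This proves tightness and the mean-square bound. ∎
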